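# Multiplicative fully complex hidden nodes make the incremental extreme learning machine nearly rate optimal on closed analytic manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. [Incremental extreme learning machine with fully complex hidden nodes, Neurocomputing 71 (2008) 576–583] gave the incremental extreme learning machine (I-ELM) complex weights and allowed each hidden node to be a product of additive nodes. This paper proves that the two features together yield an exponential speed-up. Let the inputs lie on an $m$-dimensional compact real-analytic manifold without boundary in $\mathbf R^d$, with a density bounded above and below. Let all input weights come from one bounded, unitarily invariant complex distribution. Let the activation be holomorphic, zero-free and nondegenerate on the sampled range, as the logistic function is for parameters of modulus at most one. If the number of factors per node follows a fixed schedule depending only on $m$, the unmodified I-ELM with $n$ nodes has error $n^{-r/m+o(1)}$ on the Sobolev space $H^r$, for all $r>0$ at once. No method with target-independent nodes has a better exponent. On noisy samples, and stopped at a suitable size, I-ELM attains the minimax exponent of regression. With additive nodes its worst-case error is at least $c(\log n)^{-r}$. The same lower bound holds for products of any orders with real rotation-invariant weights, if the activation is strictly log-concave or log-convex and the manifold does not lie on a sphere centered at the origin.

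*Keywords:* Feedforward networks; Complex activation function; Multiplicative nodes; I-ELM; Convergence rate; Randomized Kaczmarz method

## 1. Introduction

Single-hidden layer feedforward networks with random hidden nodes are attractive because their hidden parameters are never trained. The incremental extreme learning machine (I-ELM) of Huang, Chen and Siew [9] goes one step further. It draws a node without looking at the data, computes one output weight by projection, and never revisits that weight. Huang, Li, Chen and Siew [10] carried this algorithm to complex parameters and to hidden nodes that are products of additive nodes. They gave no convergence rate, and their experiments use one factor per node. Their universality statement also needs care: Voigtlaender [21] showed that it rests on partly incorrect claims of Kim and Adali [12], and that holomorphic nodes cannot approximate all continuous functions on an open subset of $\mathbf C^d$.

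Two questions remain. How much accuracy is lost by sampling from a fixed range and freezing the output weights? And what are complex weights and multiplicative nodes good for? Several lines of work bear on them.

(1) Liu et al. [14], Bach [1] and Rudi and Rosasco [18] obtained optimal or nearly optimal rates for suitable random nodes, and Needell et al. [15] studied random networks on manifolds. These results do not use the one-step rule of I-ELM: the output weights are chosen jointly or from an integral representation of the target. The optimal rates of Geuchen and Voigtlaender [8] for complex networks use constructed hidden parameters.

(2) Li et al. [13] showed that a bounded sampling range limits the approximation power of additive nodes. This points toward adjusting the range to the problem, a step which I-ELM was meant to avoid.

(3) I-ELM is the randomized Kaczmarz method [20] in a function space. For identically distributed nodes, Berthier et al. [2] found that its rate is set by the lesser of two regularities, that of the target and that of the nodes. Extra smoothness of the target is thus eventually wasted. The recent $O(1/n)$ bound presented by Dereziński and Dong [6] concerns the mean squared correlation of the residual with a fresh node, not the norm of the residual.

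(4) Kar and Karnick [11] and Daniely et al. [5] multiplied random features in order to approximate a given kernel. They did not study incremental fitting.

To our knowledge, no earlier result gives I-ELM the optimal exponent for targets of arbitrary smoothness.

This paper proves such a result when the inputs lie on a closed analytic manifold of dimension $m$ and the sampling and activation satisfy the conditions of Section 2.2. The algorithm and the nodes are those of [10]. The distribution of weights and biases never changes, and only the number of factors grows. Error $\epsilon$ on $H^r$ is then reached with $\epsilon^{-m/r+o(1)}$ nodes. Up to the $o(1)$ term, refitting all output weights could not do better. In contrast, I-ELM needs $\exp(c\epsilon^{-1/r})$ additive nodes in the worst case. Under the conditions of Theorem 4.3 it needs as many multiplicative nodes if the weights are real.

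The proof borrows the bias–variance decomposition of stochastic least squares (see [2]), Gaussian wave packets [4], coarse-to-fine residual correction [7] and the idea of a Cameron–Martin shift. It does not use the convergence theorems of [9,10,12].

## 2. Preliminaries

### 2.1. Review of I-ELM with multiplicative nodes

The network of [10] is

$$f_n(x)=\sum_{i=1}^n\beta_ig_i(x),\qquad g_i(x)=\prod_{l=1}^{s_i}\sigma(a_{il}\cdot x+b_i),\tag{1}$$

where $a_{il}\in\mathbf C^d$, $b_i,\beta_i\in\mathbf C$, and the dot product is bilinear. We call $s_i$ the *order* of the node. Additive nodes have order one.

Given a target $f$ and an inner product $\langle\cdot,\cdot\rangle_*$, I-ELM starts from $e_0=f$ and sets

$$\beta_n=\frac{\langle e_{n-1},g_n\rangle_*}{\|g_n\|_*^2},\qquad e_n=e_{n-1}-\beta_ng_n.\tag{2}$$

Each step is an orthogonal projection. Hence $f\mapsto e_n=f-f_n$ is a linear contraction, and

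$$\|e_n\|_*^2+\sum_{i\le n}|\beta_i|^2\|g_i\|_*^2=\|f\|_*^2.\tag{3}$$

Multiplying a node by a nonzero constant does not change $f_n$.

### 2.2. Symbols and assumptions

**(A1) Inputs.** $Z$ is a compact connected real-analytic submanifold of the open unit ball of $\mathbf R^d$, without boundary and of dimension $m\ge1$. The input distribution $\mu$ has a density on $Z$ lying between two positive constants.

**(A2) Sampling.** All $a_{il}$ and $b_i$ are independent. The $a_{il}$ have a common law that is invariant under unitary maps, supported in $|a|\le\alpha$, and not concentrated at $0$. The $b_i$ have a common law on a compact set $\mathcal B\subset\mathbf C$.

**(A3) Activation.** The function $\sigma$ is holomorphic and zero-free near $\{b+t:b\in\mathcal B,\ |t|\le\alpha\}$. It is nondegenerate in the sense that $\sigma'/\sigma$ and $(\sigma'/\sigma)'$ have no zeros on $\mathcal B$.

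**Remark 1.** Take $\sigma(t)=1/(1+\exp(-t))$, with weights and biases uniform in the complex unit ball and unit disc. Then (A2) and (A3) hold, since the poles have modulus at least $\pi$, $\sigma'/\sigma=1-\sigma$ and $(\sigma'/\sigma)'=-\sigma(1-\sigma)$. Every holomorphic function not of the form $c\exp(c't)$ qualifies if $\alpha$ is small and $\mathcal B$ is a small disc around a generic point. This includes tanh, arcsin, arccos and arcsinh. A complex input $z$ is covered by supplying $(z,\bar z)/\sqrt2$, which is a unitary image of $(\operatorname{Re}z,\operatorname{Im}z)$.

The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and integrals over $Z$ refer to surface measure. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. In (2) we allow any inner product on $L^2(Z)$ with

$$\gamma^{-1}\|u\|\le\|u\|_*\le\gamma\|u\|,\tag{4}$$

the main case being that of $L^2(\mu)$. Let $\Delta$ be the Laplacian of $Z$. Let $\Pi_\lambda$ project onto the eigenfunctions of $\sqrt{-\Delta}$ with eigenvalue at most $\lambda$. We put

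$$\|u\|_{H^r}=\|(I-\Delta)^{r/2}u\|,\qquad \hat u(\xi)=\int_Zu(x)\exp(-\mathrm i\xi\cdot x)\,dx\quad(\xi\in\mathbf R^d).$$

Positive constants $c,C$ may change from line to line. They depend only on $r$, $\gamma$ and the data in (A1)–(A3).

By (A3) there is $\varrho>1$ such that

$$\psi_b(t)=\log\frac{\sigma(b+t)}{\sigma(b)}=\sum_{k\ge1}c_k(b)t^k,\qquad |c_k(b)|\alpha^k\le C\varrho^{-3k},$$

and $|c_1(b)|,|c_2(b)|\ge c$ on $\mathcal B$. Up to a constant factor, a node of order $s$ is $\exp\Phi$, with *exponent*

$$\Phi(x)=\sum_{l=1}^s\psi_b(a_l\cdot x).\tag{5}$$

For a series $\Phi(x)=\sum_{k\ge1}T_k\cdot x^{\otimes k}$ with symmetric tensors $T_k$, define two Hilbert norms by

$$[\Phi]^2=\sum_k\varrho^{2k}|T_k|^2,\qquad[\Phi]_+^2=\sum_k\varrho^{4k}|T_k|^2.$$

On the complex unit ball, $\Phi$ and its derivatives of any fixed order are bounded by $C[\Phi]$. Each summand of (5) has $[\cdot]_+\le C$. Given $b$, each summand also has *mean zero*, because $a$ and $\exp(\mathrm i\theta)a$ have the same law. This property fails for real weights.

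### 2.3. Necessary lemmas

The first two lemmas are standard.

**Lemma 2.1.** *Let $\lambda,K\ge1$.*

*(a) The rank of $\Pi_\lambda$ lies between $c\lambda^m$ and $C\lambda^m$, and $\|u\|_\infty^2\le C\lambda^m\|u\|^2$ on its range.*

*(b) The operator $G_K$ on $L^2(Z)$ with kernel $(4\pi)^{-m/2}K^m\exp(-K^2|x-x'|^2/4)$ satisfies $\|G_K-\exp(\Delta/K^2)\|\le C/K$. For a constant $c_0>0$,*

$$\langle G_Ku,u\rangle=c_0K^{m-d}\int_{\mathbf R^d}|\hat u(\xi)|^2\exp(-|\xi|^2/K^2)\,d\xi\le C\|u\|^2.\tag{6}$$

*(c) Let $\varpi$ be the probability measure on $\mathbf R^d$ with density proportional to $(1+|\eta|)^{-d-1}$. For $h$ smooth on the unit ball,*

$$|\langle u,h\rangle|^2\le C\|h\|_{C^{d+1}}^2\int|\hat u(\eta)|^2\,d\varpi(\eta).$$

**Proof.** Part (a) follows from Weyl's law and the diagonal bound for the heat kernel [17]. For small $t$ the heat kernel equals $(4\pi t)^{-m/2}\exp(-D^2/4t)(1+O(D^2+t))+O(t)$, where $D$ is geodesic distance [17, Chapter 3]. Also $D^2=|x-x'|^2+O(D^4)$. Schur's test gives both bounds in (b), and the identity is the Fourier transform of a Gaussian. For (c), multiply $h$ by a fixed cutoff equal to one on $Z$. The Fourier transform of the product is at most $C\|h\|_{C^{d+1}}(1+|\eta|)^{-d-1}$. Apply Fourier inversion and Cauchy–Schwarz. □

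**Lemma 2.2** (*Pinelis [16, Theorem 3.5]*). *If $X_1,\dots,X_s$ are independent centered vectors in a separable Hilbert space, each of norm at most $v$, then $\mathbf P(\|\sum X_l\|\ge t)\le2\exp(-t^2/(2sv^2))$.*

**Lemma 2.3.** *Let $g=\exp\Phi$.*

*(a) If $k\ge m$ is an integer and $\lambda\ge C([\Phi]+k)$, then*

$$\|g-\Pi_\lambda g\|\le\exp(-k)\|g\|,\qquad\|g-\Pi_\lambda g\|_\infty\le C\lambda^m\exp(-k)\|g\|.$$

*(b) Let $\varepsilon$ be small and $[\Phi]\le3\varepsilon^{-2}$. If $w$ is the tangential gradient of $\operatorname{Re}\Phi$ at $x\in Z$, then*

$$\int_{|x'-x|\le\varepsilon}|g(x')|^2dx'\ge c\,\varepsilon^m\exp(\varepsilon|w|)\,|g(x)|^2.$$

**Proof.** (a) Use finitely many complexified analytic charts, in which $\Delta$ has bounded holomorphic coefficients. On the polydisc of radius $t=ck/([\Phi]+k)$ about $x$ we have $|g|\le\exp(k)|g(x)|$. Apply Cauchy's estimate $k$ times, shrinking the radius by $t/k$ each time. This gives

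$$|\Delta^kg(x)|\le\big(C([\Phi]+k)\big)^{2k}|g(x)|.$$

The function $g-\Pi_\lambda g$ has norm at most $\lambda^{-2k}\|\Delta^kg\|$ in $L^2$, and at most $C\lambda^{m-2k}\|\Delta^kg\|$ in $H^m\subset L^\infty$.

(b) In normal coordinates $u$ at $x$, we have $\operatorname{Re}\Phi\ge\operatorname{Re}\Phi(x)+w\cdot u-C$ for $|u|\le\varepsilon$. Integrate over the part of this ball where $w\cdot u\ge\varepsilon|w|/2$. □

Every step of I-ELM leaves a multiple of the new node in the residual. A node of a rare kind leaves an error that later nodes are slow to remove. The next lemma controls this effect. The variable $\tau$ measures the time needed to remove a given node.

**Lemma 2.4.** *Let $g$ be a random unit vector in a separable Hilbert space, and put $\mathcal M(e)=\mathbf E|\langle e,g\rangle|^2$. Let $u$ be a fixed unit vector, and let $\Gamma,\tau_0,T\ge1$ and $\eta>0$. Suppose there is a random variable $\tau\in[0,\infty]$ such that, for all $e$,*

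*(i) $|\langle e,g\rangle|^2\le\tau\mathcal M(e)+\eta\|e\|^2$ whenever $\tau<\infty$;*

*(ii) $\mathbf E\big(\min(\tau,T)|\langle e,g\rangle|^2\big)\le\Gamma\|e\|^2$;*

*(iii) $|\langle e,u\rangle|^2\le\tau_0\mathcal M(e)+\eta\|e\|^2$.*

*Run I-ELM from $e_0=u$ with independent copies of $g$. If $k\ge0$ is an integer and $t_k:=\lceil\tau_0\rceil(10\lceil10\Gamma\rceil)^k\le T$, then $\mathbf E\|e_t\|^2\le0.7^k+3\eta$ for all $t\ge t_k$.*

**Proof.** Let $P_i$ project onto the $i$th node. Put $M=\mathbf EP_i$ and $U=I-M$, so that $\mathcal M(e)=\langle Me,e\rangle$. Since $0\le M\le I$, we have $\|MU^{2j}\|\le1/(2j)$. Taking $e=U^jv$ in (i) and (iii) and maximizing over unit vectors $v$ gives

$$\|U^jg\|^2\le\min\Big(1,\frac{\tau}{2j}\Big)+\eta,\qquad\|U^ju\|^2\le\frac{\tau_0}{2j}+\eta.\tag{7}$$

We have $e_i=Ue_{i-1}+(M-P_i)e_{i-1}$, and the last terms are martingale differences. Thus $y_t=\mathbf E\|e_t\|^2$ satisfies

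$$y_t\le\|U^tu\|^2+\sum_{i=1}^t\mathbf E\big(|\langle e_{i-1},g_i\rangle|^2\|U^{t-i}g_i\|^2\big).$$

Let $q=\lceil10\Gamma\rceil$ and $t=qt'\le T$. By (3), the terms with $i>t'$ add up to at most $y_{t'}-y_t$. By (7), (ii) and (3), the other terms add up to at most $(\Gamma/t)\sum_{i<t'}y_i+\eta$.

Write $\bar y_t=t^{-1}\sum_{0\le i<t}y_i$. Both $y_t$ and $\bar y_t$ are nonincreasing, and $y_t\le\bar y_t$. Moving $-y_t$ to the left gives

$$y_t\le0.55\,\bar y_{t'}+\frac{\tau_0}{2t}+\eta.$$

Moreover $\bar y_{10t}\le0.1\,\bar y_{t'}+y_t$. With $t'=t_j$ and $j<k$ we obtain

$$\bar y_{t_{j+1}}\le0.65\,\bar y_{t_j}+0.05\cdot100^{-j}+\eta.$$

Since $\bar y_{t_0}\le1$, induction yields $\bar y_{t_k}\le0.7^k+3\eta$. □

The remaining lemmas verify (i)–(iii) for multiplicative nodes. In them $K$ is a sufficiently large integer and $\Phi$ is the random exponent (5) of order $s=K^2$. We set

$$A=(\log K)^{3/5},\quad B=(\log K)^{3/4},\quad\Lambda=(\log K)^{1/20},\quad\delta=\exp(-(\log\log K)^3),\tag{8}$$

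and $\varepsilon=(AK)^{-1/2}$. Every fixed power of $A$, $\Lambda$ and $1/\delta$ is eventually below $\exp B=K^{o(1)}$. The quantity $\exp(-cA^2)$ is eventually below every fixed power of $1/K$.

For $e\in L^2(Z)$ and a deterministic exponent $\Psi$, define

$$F_e(\Psi)=\frac{|\langle e,\exp\Psi\rangle|^2}{\|\exp\Psi\|^2},\qquad\mathcal M(e)=\mathbf EF_e(\Phi),\qquad p(\Psi)=\mathbf P([\Phi-\Psi]\le3\delta K).$$

Let $p_1(\Psi)$ be the same probability with radius $2\delta K$, and let $W(\Psi)=\min(1/p_1(\Psi),K^{2m})$.

**Definition 2.1.** An exponent $\Psi$ is *regular* if $[\Psi]_+\le AK$ and $p(\Psi)\ge K^{-2m}$.

**Lemma 2.5.** *We have $\mathbf EW(\Phi)\le\exp B$ and $p(0)\ge\exp(-B)$. The exponent $\Phi$ fails to be regular with probability at most $K^{-2m}\exp B$.*

**Proof.** For $0<t\le1$, the set $\{[\Psi]_+\le1\}$ is covered by $\exp(C\log^{d+1}(2/t))$ balls of $[\cdot]$-radius $t$ centered in it. To see this, discard the degrees above $C\log(2/t)$ and use a volume bound in the remaining $C\log^d(2/t)$ dimensions.

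Hence $\mathcal K=\{[\Psi]_+\le AK\}$ is covered by at most $\exp(B/2)$ balls of radius $\delta K$. On each ball, $p_1$ is at least the probability of that ball. Therefore

$$\mathbf E\big(1_{\mathcal K}(\Phi)/p_1(\Phi)\big)\le\exp(B/2).$$

Lemma 2.2, applied given $b$, shows that $\mathbf P(\Phi\notin\mathcal K)\le2\exp(-cA^2)$. The first and last claims follow, the last by Markov's inequality and $p\ge p_1$.

To bound $p(0)$, condition on $b$. Form $J=\lceil\log^2(1/\delta)\rceil$ groups of $\lfloor s/J\rfloor$ summands of (5). A group sum has $[\cdot]_+\le CK$ with probability at least $1/2$. So there is $\Psi$ with $[\Psi]_+\le CK$ such that a group sum lies within $\delta K/J$ of $\Psi$ with probability at least $\exp(-C\log^{d+1}(J/\delta))$. By phase invariance the same holds for each $\Psi_k(x)=\Psi(\exp(2\pi\mathrm ik/J)x)$.

The series $\sum_{k=1}^J\Psi_k$ contains only degrees divisible by $J$. Its norm is thus at most $CJ\varrho^{-J}K\le\delta K$. The ungrouped summands contribute at most $CJ\le\delta K$. Requiring the $k$th group to be near $\Psi_k$ for all $k$ gives

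$$p(0)\ge\exp(-CJ\log^{d+1}(J/\delta))\ge\exp(-B).\qquad\square$$

**Lemma 2.6.** *Let $Q$ be a polynomial of degree at most two with $Q(0)=0$ and $[Q]\le\Lambda^2K$. Let $F_1,F_2\ge0$ be measurable, with $F_1(\Psi)\le F_2(\Psi+Q+\Theta)$ for all $\Psi$ and all $[\Theta]\le B$. Then*

$$\mathbf EF_1(\Phi)\le\exp(B)\,\mathbf EF_2(\Phi)+4\exp(-A^2)\sup F_1.$$

**Proof.** Condition on $b$. By unitary invariance, homogeneous polynomials in $a$ of different degrees are orthogonal. Also, the covariance of $a^{\otimes k}$ is a positive multiple of the identity on symmetric tensors. Since $|c_1|,|c_2|\ge c$, there is a polynomial $q$ of degree at most two with $q(0)=0$ such that

$$\mathbf E\big(\overline{q(a)}\,\psi_b(a\cdot x)\big)=Q(x)/s,\qquad|q(a)|\le C\Lambda^2/K\quad(|a|\le\alpha).$$

Let $a'$ have density $1+2\operatorname{Re}q$ with respect to the law of $a$. Phase invariance gives $\mathbf E(q(a)\psi_b(a\cdot x))=0$. Hence $\mathbf E\psi_b(a'\cdot x)=Q(x)/s$.

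On every circle $\{\exp(\mathrm i\theta)a\}$ this density has average one and equals $1+O(\Lambda^2/K)$. Monotone rearrangement of $\theta\in[0,2\pi]$ therefore couples $a$ and $a'$ so that they differ by a phase $O(\Lambda^2/K)$. Then $[\psi_b(a'\cdot x)-\psi_b(a\cdot x)]\le C\Lambda^2/K$.

Use $s$ independent copies of this coupling, and let $\Phi'$ be the exponent built from the $a'_l$. By Lemma 2.2,

$$[\Phi'-\Phi-Q]\le C\Lambda^2A\le B$$

except with probability $2\exp(-A^2)$.

The log-likelihood ratio $\sum_l\log(1+2\operatorname{Re}q(a_l'))$ has terms of size $O(\Lambda^2/K)$. Each term has mean at most $\mathbf E(2\operatorname{Re}q(a))^2\le C\Lambda^4/K^2$. The sum is therefore at most $B$, again except with probability $2\exp(-A^2)$. On the event where both bounds hold, $F_1(\Phi)\le F_2(\Phi')$. A change of measure on this event costs at most $\exp B$. □

**Lemma 2.7.** *For every $e\in L^2(Z)$,*

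$$\mathbf E\big(1_{\{\Phi\ \mathrm{regular}\}}F_e(\Phi)/p(\Phi)\big)\le\exp(CB)K^{-m}\|e\|^2.$$

**Proof.** Let $\zeta=v+\mathrm i\xi$ with $v,\xi\in\mathbf R^d$ and $|v|,|\xi|\le c\delta K$. Suppose that $\Phi$ is regular and that $\Psi=\Phi-\zeta\cdot x+\Theta$ with $[\Theta]\le B$. For small $c$ we have $[\Psi-\Phi]\le\delta K$. Thus $[\Psi]\le2AK$ and $1/p(\Phi)\le W(\Psi)$. Lemma 2.1(c) with $h=\exp(-\Theta)$, together with $|h|\ge\exp(-CB)$, gives

$$F_e(\Phi)\le\exp(CB)\int F_e(\Psi+(\zeta+\mathrm i\eta)\cdot x)\,d\varpi(\eta).$$

By Lemma 2.6 with $Q=-\zeta\cdot x$, the expectation in the statement is at most

$$\exp(CB)\,\mathbf E\Big(1_{\{[\Phi]\le2AK\}}W(\Phi)\int F_e(\Phi+(\zeta+\mathrm i\eta)\cdot x)\,d\varpi(\eta)\Big)+4K^{2m}\exp(-A^2)\|e\|^2.\tag{9}$$

We average (9) over $\xi$ and $v$, uniformly in their balls. Fix $\Phi$ and $\eta$, and put $g_v=\exp(\Phi+v\cdot x)$. By (6) with $\delta K$ in place of $K$, the average of $F_e$ over $\xi$ is at most

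$$C(\delta K)^{-m}\int_Z|e(x)|^2\frac{|g_v(x)|^2}{\|g_v\|^2}\,dx.$$

By Lemma 2.3(b), the fraction is at most $C\varepsilon^{-m}\exp(-\varepsilon|w+v^{\top}|)$. Here $w$ is the tangential gradient of $\operatorname{Re}\Phi$ at $x$, and $v^\top$ is the tangential part of $v$. The average of this bound over $v$ is at most $C\varepsilon^{-2m}(\delta K)^{-m}=C(A/\delta)^m$. Lemma 2.5 completes the proof. □

**Lemma 2.8.** *For every regular $\Psi$ and every $e\in L^2(Z)$,*

$$F_e(\Psi)\le\frac{\exp(CB)K^m}{p(\Psi)}\mathcal M(e)+\delta\|e\|^2,\tag{10}$$

$$\|\Pi_Ke\|^2\le\exp(CB)K^m\mathcal M(e)+\delta\|e\|^2.\tag{11}$$

**Proof.** *Step 1: localization.* Put $g=\exp\Psi/\|\exp\Psi\|$ and $G=G_K$. For $y\in Z$ define

$$\chi_y(x)=\exp(-K|x-y|^2),\qquad u_y=e\bar g\chi_y,\qquad\omega(y)=\int_Z|g|^2\chi_y,\qquad V(y)=\|eg\chi_y^{3/4}\|^2.$$

We have $K(t+\varepsilon)^2\le\frac54Kt^2+5$. Lemma 2.3(b) therefore gives $\omega(y)\ge c\varepsilon^m|g(x)|^2\chi_y(x)^{5/4}$ for all $x\in Z$. Since $\int_Z\chi_y(x)^{1/4}dy\le CK^{-m/2}$, it follows that

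$$\int_Z\omega(y)\,dy\le CK^{-m/2},\qquad\int_Z\frac{V(y)}{\omega(y)}\,dy\le CA^{m/2}\|e\|^2.\tag{12}$$

Steps 2 and 3 will show that

$$\mathcal S:=\int_Z\frac{\langle Gu_y,u_y\rangle}{\omega(y)}\,dy\le\frac{\exp(CB)K^m}{p(\Psi)}\mathcal M(e)+C\delta^2A^{m/2}\|e\|^2.\tag{13}$$

*Step 2: shifting the exponent.* For $\zeta\in\mathbf C^d$ with $|\zeta|\le2\Lambda K$, let $Q_\zeta(x)=-Kx\cdot x+\zeta\cdot x$ and

$$H(\Phi,\zeta)=\inf_{[\Theta]\le B}F_e(\Phi+Q_\zeta+\Theta).$$

This function is upper semicontinuous, hence measurable. Apply Lemma 2.6 with $F_1=H(\cdot,\zeta)$ and $F_2=F_e$. Integrate over $\zeta$, and restrict the expectation to the event $[\Phi-\Psi]\le3\delta K$. We find a deterministic $D$ with $[D]\le3\delta K$ such that

$$K^{-2d}\int_{|\zeta|\le2\Lambda K}H(\Psi+D,\zeta)\,d\zeta\le\frac{\exp(CB)}{p(\Psi)}\big(\mathcal M(e)+\exp(-A^2)\|e\|^2\big).\tag{14}$$

In this integral substitute

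$$\zeta=2K(y+\nu)+\mathrm i\xi-\nabla D(y).$$

Here $y\in Z$, the vector $\nu\in\mathbf R^d$ is normal to $Z$ at $y$ with $|\nu|\le\delta$, and $\xi\in\mathbf R^d$ has $|\xi|\le\Lambda K$. As a function of the point $y+\nu$ of the tubular neighborhood, $\operatorname{Re}\zeta/(2K)$ is the identity plus a map with Lipschitz constant $O(\delta)$. The substitution is therefore injective, and $d\zeta\ge cK^d\,dy\,d\nu\,d\xi$. Its image lies in $|\zeta|\le2\Lambda K$.

For $x\in Z$, and up to an additive constant,

$$\Psi+D+Q_\zeta=\Psi-K|x-y|^2+\mathrm i\xi\cdot x+R(x),$$

where

$$R(x)=D(x)-D(y)-\nabla D(y)\cdot(x-y)+2K\nu\cdot(x-y).$$

Because $\nu$ is normal, $|\nu\cdot(x-y)|\le C\delta|x-y|^2$. Hence $|R(x)|\le C\delta K|x-y|^2$.

*Step 3: removing the error terms.* Put $u'=u_y\exp\bar R$, which does not depend on $\xi$ or $\Theta$. The bound on $R$ gives

$$\|u'\|^2\le V(y),\qquad\|u_y-u'\|^2\le C\delta^2V(y),\qquad\big\||x-y|u'\big\|^2\le CV(y)/K.\tag{15}$$

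Let $[\Theta]\le B$ and $h=\exp(\Theta-\Theta(y))$. The function $\exp(\Psi+D+Q_\zeta+\Theta)$ is a constant multiple of $g\chi_yh\exp(R+\mathrm i\xi\cdot x)$. The latter has squared norm at most $\exp(CB)\omega(y)$, and its inner product with $e$ is $\widehat{u'\bar h}(\xi)$.

Write $h=1+\sum_k(x_k-y_k)h_k$ with $\|h_k\|_{C^{d+1}}\le\exp(CB)$, and put $u'_k=(x_k-y_k)u'$. Apply Lemma 2.1(c) to each $h_k$ and take the infimum over $\Theta$. We obtain

$$|\widehat{u'}(\xi)|^2\le\exp(CB)\Big(\omega(y)H(\Psi+D,\zeta)+\sum_k\int|\widehat{u_k'}(\xi+\eta)|^2d\varpi(\eta)\Big).$$

Insert this in the integral (6) for $\langle Gu',u'\rangle$, on the region $|\xi|\le\Lambda K$. By (6) and (15), the sum over $k$ contributes at most $\exp(CB)V(y)/K$. The region $|\xi|>\Lambda K$ contributes at most $C\exp(-\Lambda^2/2)V(y)$, by (6) at scale $\sqrt2K$. Both amounts are below $\delta^2V(y)$. Using (15) once more,

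$$\frac{\langle Gu_y,u_y\rangle}{\omega(y)}\le\exp(CB)K^{m-d}\int_{|\xi|\le\Lambda K}H(\Psi+D,\zeta)\,d\xi+C\delta^2\frac{V(y)}{\omega(y)}.$$

Average over $\nu$, which ranges over a ball of volume $c\delta^{d-m}$, and integrate over $y$. Now (12), (14) and $p(\Psi)\ge K^{-2m}$ give (13).

*Step 4: conclusion.* Let $\kappa=(\pi/2)^{m/2}$. Integration in normal coordinates and the bound $|\nabla\chi_y|\le C\sqrt K$ show that

$$K^{m/2}\int_Z\chi_y(x)\chi_y(x')\,dy=\kappa+O(K^{-1/2}+K^{1/2}|x-x'|).\tag{16}$$

The case $x'=x$ gives

$$\kappa\langle e,g\rangle=K^{m/2}\int_Z\langle u_y,\chi_y\rangle\,dy+O(K^{-1/2})\|e\|.$$

We have $\|\chi_y\|\le CK^{-m/4}$. By Lemma 2.1(b),

$$\|\chi_y-G\chi_y\|\le CK^{-1}\|\chi_y\|_{H^1}\le CK^{-1/2-m/4}.$$

Since $G$ is bounded and nonnegative,

$$|\langle u_y,\chi_y\rangle|\le CK^{-m/4}\big(\langle Gu_y,u_y\rangle+V(y)/K\big)^{1/2}.$$

Cauchy–Schwarz with weight $\omega$, together with (12), yields

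$$|\langle e,g\rangle|^2\le C\mathcal S+CA^{m/2}K^{-1}\|e\|^2.$$

As $\delta A^{m/2}\to0$, (13) implies (10).

Finally take $\Psi=0$, which is regular by Lemma 2.5. Then $g$ is constant and $\omega\le CK^{-m/2}$. By (16), Schur's test and Lemma 2.1(b),

$$\mathcal S\ge c\langle Ge,e\rangle-CK^{-1/2}\|e\|^2\ge c\|\Pi_Ke\|^2-CK^{-1/2}\|e\|^2.$$

Now (13) and $p(0)\ge\exp(-B)$ give (11). □

## 3. Incremental ELM with multiplicative fully complex nodes

### 3.1. Function approximation

The nodes are added one by one, and their order is constant on consecutive blocks:

$$\text{block }j=1,2,\dots\text{ consists of }2^j(j!)^m\text{ nodes of order }(j!)^2.\tag{17}$$

This schedule does not involve the target or its smoothness. It satisfies $s_n\le n^{2/m}$ for all large $n$.

**Theorem 3.1.** *Assume (A1)–(A3) and (4), and run I-ELM with the orders (17). For every $r>0$, every $f\in H^r(Z)$ and every $n\ge3$,*

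$$\big(\mathbf E\|f-f_n\|_*^2\big)^{1/2}\le C\,n^{-r/m+C/\log\log n}\,\|f\|_{H^r}.\tag{18}$$

*Moreover, with probability one, $n^{r/m-\epsilon}\|f-f_n\|_*\to0$ for every $\epsilon>0$.*

**Proof.** *Step 1: one block.* Let $j$ be large and $K=j!$. Use the notation (8), and write $\delta_j$ for $\delta$. Let $\mathcal R_j$ be the random linear contraction that maps the residual before block $j$ to the residual after it. We claim that

$$\mathbf E\|\mathcal R_ju\|_*^2\le C\delta_j\|u\|_*^2\qquad\text{whenever }u=\Pi_Ku.\tag{19}$$

By (4), $\langle e,v\rangle_*=\langle Le,v\rangle$ for an operator $L$ with $\|L\|,\|L^{-1}\|\le\gamma^2$. For $g=\exp\Phi$, the quotient $|\langle e,g\rangle_*|^2/\|g\|_*^2$ thus agrees with $F_{Le}(\Phi)$ up to constant factors. Also $|\langle e,u\rangle_*|\le\|\Pi_KLe\|\|u\|$.

Apply Lemma 2.4 in the inner product $\langle\cdot,\cdot\rangle_*$, with

$$\eta=C\delta,\qquad\tau_0=\exp(CB)K^m,\qquad T=K^m\exp((\log K)^{4/5}).$$

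Set $\tau=\tau_0/p(\Phi)$ if $\Phi$ is regular, and $\tau=\infty$ otherwise. Lemma 2.8 gives (i) and (iii). By Lemma 2.5, $T\,\mathbf P(\tau=\infty)\le1$. Lemma 2.7 then gives (ii) with $\Gamma=\exp(CB)$, for a larger $C$.

Take $k=\lceil3\log(1/\delta)\rceil$, so that $0.7^k\le\delta$. Then

$$t_k\le K^m\exp(CB\log(1/\delta))\le T\le2^jK^m,$$

because $(\log j!)^{4/5}=o(j)$. The block is long enough, and (19) follows.

*Step 2: successive blocks.* Let $n_j\le2^{j+1}(j!)^m$ be the number of nodes in the first $j$ blocks, and let $X_j=(\mathbf E\|e_{n_j}\|_*^2)^{1/2}$.

The nodes preceding block $j$ have order at most $(K/j)^2$. By Lemma 2.2, all their exponents satisfy $[\Phi]\le AK/j$, except with probability $2n_{j-1}\exp(-cA^2)$. Since $A=o(j)$, Lemma 2.3(a) applies to them with $\lambda=K$ and $k=\lceil A^2\rceil$. With (3) this gives

$$\|(I-\Pi_K)f_{n_{j-1}}\|\le C\sqrt{n_{j-1}}\exp(-A^2)\|f\|.$$

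On the exceptional event we use $\|e_{n_{j-1}}\|\le C\|f\|$. Both contributions decay faster than any power of $1/K$. Since $\|(I-\Pi_K)f\|\le K^{-r}\|f\|_{H^r}$, we obtain

$$\mathbf E\|(I-\Pi_K)e_{n_{j-1}}\|_*^2\le CK^{-2r}\|f\|_{H^r}^2.$$

The operator $\mathcal R_j$ is independent of $e_{n_{j-1}}$. Apply (19) to $\Pi_Ke_{n_{j-1}}$, and contractivity to the remainder. This gives

$$(j!)^rX_j\le Cj^r\sqrt{\delta_j}\;((j-1)!)^rX_{j-1}+C\|f\|_{H^r}.$$

For large $j$ we have $\delta_j\le\exp(-\log^3j)$, so $Cj^r\sqrt{\delta_j}\le1/2$. Hence $X_j\le C(j!)^{-r}\|f\|_{H^r}$ for all $j$.

If $n_j\le n<n_{j+1}$, then $(j!)^m\ge n\,2^{-j-2}(j+1)^{-m}$ and $j\le C\log n/\log\log n$. As $\|e_n\|_*$ is nonincreasing, (18) follows. The last assertion follows from Markov's inequality and Borel–Cantelli along $n=2^k$, again with monotonicity. □

**Remark 2.** By density and contractivity, $\|f-f_n\|_*\to0$ with probability one for each $f\in L^2(Z)$. The first $n$ nodes contain $O(n^{1+2/m})$ factors. The cost of reaching error $\epsilon$ on $H^r$ is therefore polynomial in $1/\epsilon$ even when every factor is counted.

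**Remark 3.** Targets on the cube $[-1,1]^m$ can be treated by phase encoding. Write the $k$th coordinate as $\cos\theta_k$, and supply a small fixed multiple of $(\cos\theta_k,\sin\theta_k)_{k\le m}$ as the input. For integer $r$, a $C^r$ target becomes a $C^r$ function on a torus, on which I-ELM is run. Evaluating the network at $\theta_k\in[0,\pi]$ gives error $n^{-r/m+o(1)}$ in $L^2([-1,1]^m)$, because the Jacobian of the cosine map is at most one.

### 3.2. Algorithmic implementation

Given samples $(x_p,t_p)$, $p=1,\dots,N$, the implementation in [10] uses the empirical inner product $\langle u,v\rangle_N=N^{-1}\sum_pu(x_p)\overline{v(x_p)}$. With the orders (17) it reads as follows.

**Algorithm.** The inputs are the samples, the dimension $m$ and the network size $n$.

*Step 1:* **Initialization.** Set $e=(t_1,\dots,t_N)$.

*Step 2:* **Learning.** For $i=1,\dots,n$:

(a) Read the order $s_i$ from (17), and draw $b_i,a_{i1},\dots,a_{is_i}$ as in (A2).

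(b) Evaluate the node (1) on the samples, and set $\beta_i=\langle e,g_i\rangle_N/\|g_i\|_N^2$.

(c) Replace $e$ by $e-\beta_ig_i$.

**Theorem 3.2.** *Assume (A1)–(A3), and let $r>0$. Let the $x_p$ be independent with law $\mu$, and let $t_p=f(x_p)+\zeta_p$. The noises $\zeta_p$ are independent of each other and of the inputs, with mean zero and variance at most a fixed $v^2$. Run the algorithm with nodes independent of the samples and with $n=\lceil N^{m/(2r+m)}\rceil$. Then, for every $\epsilon>0$,*

$$\sup_{\|f\|_{H^r}\le1}\mathbf P\big(\|f-f_n\|_\mu>N^{-r/(2r+m)+\epsilon}\big)\to0\qquad(N\to\infty).$$

**Proof.** Put $\lambda=n^{1/m}\log n$, and let $\mathcal V$ be the range of $\Pi_\lambda$. We use the following bound [3, Theorem 1]. If $\|u\|_\infty^2\le H\|u\|_\mu^2$ on $\mathcal V$, then

$$\tfrac12\|u\|_\mu^2\le\|u\|_N^2\le\tfrac32\|u\|_\mu^2\qquad(u\in\mathcal V)\tag{20}$$

except with probability $2\dim\mathcal V\cdot\exp(-cN/H)$. By Lemma 2.1(a) we may take $H=C\lambda^m$. So (20) holds with probability tending to one. On this event,

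$$\|u\|_*^2=\|\Pi_\lambda u\|_N^2+\|u-\Pi_\lambda u\|^2$$

satisfies (4) with a fixed $\gamma$, and it is independent of the nodes.

Scale the nodes so that $\|g_i\|=1$. By Lemma 2.2, with probability tending to one all their exponents satisfy $[\Phi]\le n^{1/m}(\log n)^{3/5}$. Lemma 2.3(a) with $k=\lceil\log^2n\rceil$ then shows that $\eta=\max_i\|g_i-\Pi_\lambda g_i\|_\infty$ decays faster than any power of $1/N$.

Replacing each $g_i$ by $\Pi_\lambda g_i$ changes each projection in (2) by $O(\eta)$, in either of the norms $\|\cdot\|_N$ and $\|\cdot\|_*$. For a target of norm one, residuals and output weights therefore change by $O(n\eta)$, and the network changes by $O(n^2\eta)$ in $L^2(Z)$. Since $\mathbf E\|t\|_N^2$ is bounded, this change is negligible.

Let $\mathcal At\in\mathcal V$ be the network that the algorithm builds from the projected nodes. Let $P$ be the empirical orthogonal projection onto $\mathcal V$. The map $\mathcal A$ is linear, $\mathcal A=\mathcal AP$, and $\|\mathcal A\|\le2$ in the empirical norm. With $u=\Pi_\lambda f$ we get

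$$\|\mathcal At-u\|_N\le\|\mathcal Au-u\|_N+2\|P(t-u)\|_N.$$

The norms $\|\cdot\|_N$ and $\|\cdot\|_*$ coincide on $\mathcal V$. By Theorem 3.1 and the preceding paragraph, the first term is at most $n^{-r/m+o(1)}$ in probability. For the second term,

$$\mathbf E\|P(t-u)\|_N^2\le2\|f-u\|_\mu^2+\frac{2v^2\dim\mathcal V}{N}\le C\lambda^{-2r}+\frac{Cv^2\lambda^m}{N}=N^{-2r/(2r+m)+o(1)}.$$

Markov's inequality, (20) and $\|f-u\|_\mu\le C\lambda^{-r}$ complete the proof. □

**Remark 4.** The exponent $r/(2r+m)$ is the classical minimax exponent of regression in dimension $m$ [19]. The algorithm reaches it without solving a linear system. Only the stopping size depends on $r$.

## 4. Verification of optimality

In this section the inner product is that of $L^2(\mu)$, and (A1) is assumed. For $n\ge2$ we study the worst-case error

$$\mathcal E_n=\sup_{\|f\|_{H^r}\le1}\big(\mathbf E\|f-f_n\|_\mu^2\big)^{1/2}.$$

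### 4.1. Arbitrary output weights

The following is the classical width bound. It shows that the exponent in (18) is exact.

**Theorem 4.1.** *For any random nodes generated independently of the target, and any rule for the output weights, $\mathcal E_n\ge cn^{-r/m}$.*

**Proof.** Choose a $\mu$-orthonormal basis of the span of the first $2n$ eigenfunctions. By Lemma 2.1(a), its members have $H^r$ norm at most $Cn^{r/m}$. Their squared distances to any $n$-dimensional space add up to at least $n$. So one of them has expected squared distance at least $1/2$ from the span of the nodes. □

### 4.2. Additive nodes and real weights

Both remaining bounds use the same test function. Fix a nonempty open set $O\subset Z$, and let $\lambda\ge1$. The set $O$ supports more than $\operatorname{rank}\Pi_\lambda$ disjoint smooth bumps of radius $c/\lambda$. Some combination $f$ of them is therefore $\mu$-orthogonal to the range of $\Pi_\lambda$ and has $\|f\|_\mu=1$. Scaling and interpolation give $\|f\|_{H^r}\le C\lambda^r$.

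Suppose that, with probability at least $1/2$,

$$|\langle f,g_i\rangle_\mu|\le\frac{\|g_i\|_\mu}{2\sqrt n}\qquad(i=1,\dots,n).\tag{21}$$

On this event (3) gives $|\langle f,f_n\rangle_\mu|\le1/2$, so $\|f-f_n\|_\mu\ge1/2$. Hence I-ELM has $\mathcal E_n\ge c\lambda^{-r}$.

**Theorem 4.2.** *Assume (A1)–(A3). If the first $n$ orders are prescribed and are at most $S$, then I-ELM satisfies*

$$\mathcal E_n\ge c\big(\sqrt{S\log n}+\log n\big)^{-r}.$$

*In particular, $\mathcal E_n\ge c(\log n)^{-r}$ for additive nodes.*

**Proof.** By Lemma 2.2, with probability at least $1/2$ all exponents satisfy $[\Phi]\le C\sqrt{S\log n}$. Take $k=\lceil C\log n\rceil$ and $\lambda=C(\sqrt{S\log n}+k)$ with large constants. Lemma 2.3(a) and the orthogonality of $f$ give (21). □

Thus the growth exponent $2/m$ of the orders in (17) cannot be lowered either.

**Theorem 4.3.** *Assume (A1)–(A3), except that the biases are real and the weights are real with a law invariant under orthogonal maps. Suppose that $\sigma$ is real on $\mathcal B+[-\alpha,\alpha]$ and that $(\log|\sigma|)''$ has one strict sign there. Suppose also that $|x|$ is not constant on $Z$. Then, for every prescribed sequence of orders, I-ELM satisfies $\mathcal E_n\ge c(\log n)^{-r}$.*

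**Proof.** Given $b$, the summands of (5) now have mean $\phi_b(|x|)$. Here $\phi_b(t)=\mathbf E\psi_b(ta^{(1)})$, and $a^{(1)}$ is the first coordinate of $a$. The function $\phi_b$ is even. Its second derivative has one sign and is bounded away from zero, uniformly in $b$. Hence $\phi_b$ is strictly monotone on $[0,1]$, and there are nonempty open sets $O,O'\subset Z$ with

$$\phi_b(|x|)\le\phi_b(|x'|)-c\qquad(x\in O,\ x'\in O',\ b\in\mathcal B).$$

By Lemma 2.2 applied to the centered summands, a node of order $s$ satisfies

$$\sup_O|g|\le\exp(-cs/2)\inf_{O'}|g|\le C\exp(-cs/2)\|g\|_\mu$$

except with probability $2\exp(-c's)$.

Take the test function supported in $O$, and let $C_1$ be large. With probability at least $1/2$, all nodes of order at least $C_1\log n$ satisfy (21). Every other node has $[\Phi]\le Cs\le C\log n$. These nodes satisfy (21) by Lemma 2.3(a), once $\lambda$ is a large enough multiple of $\log n$. □

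**Example 1.** Let $Z$ be an ellipsoid surface centered at the origin, inside the unit ball and not a sphere. Let $\sigma$ be the logistic function. Draw weights and biases uniformly from the real or the complex unit ball. The worst-case error of I-ELM on $H^r$ is as follows.

| Parameters | Additive nodes | Multiplicative nodes |
|---|---|---|
| Real | at least $c(\log n)^{-r}$ | at least $c(\log n)^{-r}$, for all orders |
| Complex | at least $c(\log n)^{-r}$ | $n^{-r/m+o(1)}$, with the orders (17) |

## 5. Conclusions

Under (A1)–(A3), neither a fixed sampling range nor frozen output weights costs I-ELM anything in the exponent of convergence. With complex weights and nodes of growing order, it attains the optimal approximation exponent on every Sobolev class. Suitably stopped, it also attains the minimax exponent on noisy samples. Additive nodes give at best logarithmic worst-case convergence, and so do real weights under the conditions of Theorem 4.3. The reason is that random complex phases cancel the mean of the logarithm of each factor, so long products stay diverse in position and frequency. With real weights this mean accumulates, and long products avoid a fixed part of the input space.

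The results are asymptotic, and the constants in the proof are too large to predict behavior at practical sizes. The schedule requires knowledge of $m$. Domains with boundary are covered only through an encoding such as that of Remark 3. Sampling ranges that meet a zero, a pole or a branch cut of the activation are not covered.

## References

[1] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, J. Mach. Learn. Res. 18 (21) (2017) 1–38.

[2] R. Berthier, F. Bach, P. Gaillard, Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model, in: Advances in Neural Information Processing Systems 33, 2020.

[3] A. Cohen, M.A. Davenport, D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013) 819–834.

[4] A. Córdoba, C. Fefferman, Wave packets and Fourier integral operators, Comm. Partial Differential Equations 3 (1978) 979–1005.

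[5] A. Daniely, R. Frostig, V. Gupta, Y. Singer, Random features for compositional kernels, arXiv:1703.07872, 2017.

[6] M. Dereziński, X. Dong, How AI settled the complexity of the oldest SGD algorithm, arXiv:2606.29593, 2026.

[7] M.S. Floater, A. Iske, Multistep scattered data interpolation using compactly supported radial basis functions, J. Comput. Appl. Math. 73 (1996) 65–78.

[8] P. Geuchen, F. Voigtlaender, Optimal approximation using complex-valued neural networks, in: Advances in Neural Information Processing Systems 36, 2023.

[9] G.-B. Huang, L. Chen, C.-K. Siew, Universal approximation using incremental constructive feedforward networks with random hidden nodes, IEEE Trans. Neural Networks 17 (4) (2006) 879–892.

[10] G.-B. Huang, M.-B. Li, L. Chen, C.-K. Siew, Incremental extreme learning machine with fully complex hidden nodes, Neurocomputing 71 (2008) 576–583.

[11] P. Kar, H. Karnick, Random feature maps for dot product kernels, in: Proceedings of AISTATS, 2012, pp. 583–591.

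[12] T. Kim, T. Adali, Approximation by fully complex multilayer perceptrons, Neural Comput. 15 (2003) 1641–1666.

[13] M. Li, S. Sonoda, F. Cao, Y.G. Wang, J. Liang, How powerful are shallow neural networks with bandlimited random weights?, arXiv:2008.08427, 2020.

[14] X. Liu, S. Lin, J. Fang, Z. Xu, Is extreme learning machine feasible? A theoretical assessment (Part I), IEEE Trans. Neural Networks Learn. Syst. 26 (1) (2015) 7–20.

[15] D. Needell, A.A. Nelson, R. Saab, P. Salanevich, O. Schavemaker, Random vector functional link networks for function approximation on manifolds, arXiv:2007.15776, 2020.

[16] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

[17] S. Rosenberg, The Laplacian on a Riemannian Manifold, Cambridge University Press, Cambridge, 1997.

[18] A. Rudi, L. Rosasco, Generalization properties of learning with random features, in: Advances in Neural Information Processing Systems 30, 2017.

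[19] C.J. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982) 1040–1053.

[20] T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262–278.

[21] F. Voigtlaender, The universal approximation theorem for complex-valued neural networks, Appl. Comput. Harmon. Anal. 64 (2023) 33–61.
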